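# Optimal grouping in condition-based maintenance of large systems with a small crew

Claude

*Autonomous unpublished manuscript*

**Keywords:** Maintenance; Condition-based group maintenance; Factored Markov decision process; Asymptotic optimality; Large deviations

## Abstract

We study the group maintenance model of Xu et al. (2024), in which $K$ components degrade under the influence of their neighbours, at most $A\ll K$ are maintained per inspection, and each detached set of maintained components costs $\rho$. We ask how an optimal policy forms these sets, and show that in large systems the answer is governed by the single parameter $\beta=\ln(K/A)/\rho$. For local dependence of any strength, the optimal saving per unit of crew converges to the value of a linear programme whose coefficients are exponential certainty equivalents. A block policy attains this value to any accuracy in time linear in $K$. In contrast, policies that look only $o(\rho)$ components away do no better than time-based maintenance. For monotone degradation with perfect replacement, we solve the programme in closed form and obtain the number, length and composition of the detached sets under every asymptotically optimal policy.

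## 1. Introduction

Railway tracks, roads and production lines are maintained in stretches. Opening a stretch requires a setup, so a planner must choose between many short stretches that target the worst components and a few long ones that also cover healthy components. This choice involves three standard types of dependence (Olde Keizer et al., 2017). *Economic dependence* rewards long stretches, *resource dependence* limits their total length, and *stochastic dependence* determines how damage clusters.

Xu et al. (2024) combine all three in a factored Markov decision process (FMDP). Their model charges $\rho$ for each detached set of maintained components and allows $A\ll K$ components to be maintained at once. They develop planning and learning algorithms for it. In one experiment (their Table 3), the average number of detached sets falls from four to one as $\rho$ rises from 1 to 50. This raises a question that, to our knowledge, has not been studied: *what law determines the number, length and content of the optimal detached sets, and how much does choosing them well save?*

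Available large-system results do not answer it. The whole benefit of maintenance is of order $A$, so an error that is small per component can exceed everything at stake. Moreover, a good policy exploits rare stretches of unusually poor condition, which average state frequencies do not record.

The paper makes four contributions.

- We determine the limit of the optimal saving for arbitrary local transitions, including imperfect maintenance, and give a policy that attains it to any accuracy.
- We determine the value of inspections and show that realizing it requires looking a distance of order $\rho$.
- We derive the discounted number of detached sets for every asymptotically optimal policy, for all but countably many $\beta$.
- For monotone systems, we give formulas for the number, length and composition of the sets at each inspection.

Section 2 discusses earlier work and Section 3 states the model. Section 4 presents the limit theorem, and Section 5 the structure of the optimal groups. Section 6 gives an example and Section 7 concludes. The proofs are in the appendices.

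## 2. Related literature

Two lines of research bear on our question.

### 2.1. Group maintenance and large decision processes

Wildeman et al. (1997) and Zhu and Xiang (2021) study grouping under a setup cost shared by the whole system, so the positions of the components play no role. Abbou and Makis (2019) treat limited crews through restless bandits. For such bandits, the relaxation of Whittle (1988) yields asymptotically optimal policies under suitable conditions (Weber & Weiss, 1990; Gast et al., 2024; Fu et al., 2026). That theory concerns independently evolving components with additive costs and a budget proportional to $K$.

Zhang et al. (2023) allow local interactions. They prove that local policies are nearly optimal per component, under entropy regularization and a bound on the interaction strength, without a crew limit or setup cost. Our results allow interactions of any strength together with both of these couplings, and their error is $o(A)$ even when $A$ is far smaller than $\sqrt K$.

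### 2.2. High-scoring segments

Erdős and Rényi (1970) determine the best average over segments of logarithmic length in a random sequence. Dembo and Karlin (1991) show that high-scoring segments have an exponentially tilted composition. Csűrös (2004) gives algorithms for selecting several segments under a penalty per segment. In the related random field Ising chain, domain lengths grow as the square of the coupling, as predicted by Imry and Ma (1975); see Collin et al. (2024) for rigorous results.

These works concern one fixed sequence. We borrow the Erdős–Rényi argument for our lower bound, and the tilt and the square law both reappear in Section 5. The new difficulty is control. Maintenance changes later states, decisions can be revised, and neighbouring stretches with different schedules can share setups. Our upper bound covers all of these possibilities.

## 3. The group maintenance problem

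### 3.1. Problem description

We place the $K$ components on a circle, as in the experiments of Xu et al. (2024). At inspection $t=1,2,\dots$, the decision maker observes all states and maintains a set $a_t$ of at most $A$ components. The maximal arcs of $a_t$ are its *detached sets*, and $D(a_t)$ is their number.

The initial states are independent and identically distributed (i.i.d.), and all components share the same known transition and cost functions. Non-identical components are covered if their types are observed and drawn i.i.d. from a finite set, since the type can be included in the state.

### 3.2. Model formulation

Component $k$ has state $x_t^k$ in a finite set $\mathcal X$ and action $a_t^k=\mathbf 1\{k\in a_t\}$. It moves first to $z_t^k$ and then to $x_{t+1}^k$, where

$$z_t^k\sim P_R(\cdot\mid x_t^k,a_t^k),\qquad x_{t+1}^k\sim P_D(\cdot\mid z_t^{k-\kappa},\dots,z_t^{k+\kappa}).$$

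Each stage is conditionally independent across components, and both kernels are arbitrary. With local costs $c\in[0,1]$ and discount factor $\gamma\in(0,1)$, a policy $\pi$ has value

$$V^\pi(x)=\mathbf E_\pi\Big[\sum_{t\ge1}\gamma^{t-1}\Big(\sum_k c(x_t^k,a_t^k)+\rho D(a_t)\Big)\,\Big|\,x_1=x\Big].$$

Policies may use the whole history and an independent random seed. Let $V^0$ be the value of always choosing $a_t=\emptyset$. The *saving* of $\pi$ is $S^\pi=V^0-V^\pi$, and $S^*$ is the optimal saving. A bar denotes the average over the initial state, so $\bar S^\pi=\mathbf E\,S^\pi(x_1)$.

We fix the local model, meaning $\mathcal X,P_R,P_D,c,\kappa,\gamma$ and the initial law. All limits are taken in the following regime.

**Assumption 1.** With $L=\ln(K/A)$,

$$L\to\infty,\qquad \rho\to\infty,\qquad (\rho+L)/A\to0,\qquad L/\rho\to\beta\in[0,\infty].$$

Thus the crew covers a small part of the system, and a setup is expensive relative to one component but cheap relative to the crew's total work. The last condition always holds along a subsequence. We call a sequence of policies *asymptotically optimal* if $\bar S^\pi=\bar S^*-o(A)$.

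## 4. The limiting programme and the block policy

A *schedule* is a finite nonempty set $w$ of inspection times. Write

$$\tau(w)=\min w,\qquad \omega(w)=\sum_{t\in w}\gamma^{t-1}.$$

Let $X_t^w$ be the process on the infinite line when every component is maintained exactly at the times in $w$. Let $X_t=X_t^\emptyset$ be the process without maintenance; the two agree up to time $\tau(w)$. Define

$$Y_w^k=\sum_{t\ge1}\gamma^{t-1}\big[c(X_t^k,0)-c(X_t^{w,k},\mathbf 1\{t\in w\})\big],\qquad B_w^k=\mathbf E\big[Y_w^k\mid X_{\tau(w)}\big].$$

The *score* $B_w^k$ is the saving predicted for component $k$ when the schedule starts.

For a stationary sequence $Z=(Z^k)$, define the certainty equivalent

$$\mathcal E_\theta[Z]=\lim_{\ell\to\infty}\frac1{\theta\ell}\ln\mathbf E\exp\Big(\theta\sum_{k=1}^{\ell}Z^k\Big).$$

Appendix A shows that this limit exists for the scores. It rises from the mean at $\theta=0$ to the largest attainable long-run average at $\theta=\infty$. Put $g_w=\mathcal E_{\beta/\omega(w)}[B_w]$ and

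$$\Phi(\beta)=\sup\Big\{\sum_w g_wy_w:\ y\ge0\text{ finitely supported},\ \sum_{w\ni t}y_w\le1\text{ for all }t\Big\}.\tag{1}$$

Here $y_w$ is the share of the crew assigned to schedule $w$. Algorithm 1 turns a solution into a policy.

> **Algorithm 1** Block policy, for $0<\beta<\infty$
>
> **Input:** a horizon $T$ and a cell length $h$.
>
> 1. Truncate the scores at time $T$ and solve (1) over $w\subseteq\{1,\dots,T\}$.
> 2. Give each schedule its own arc of $\lfloor K/2^T\rfloor$ components. Fill it with separated blocks of the length $\ell_w$ given in (A.7).
> 3. At time $\tau(w)$, select the $\lfloor y_wA/\ell_w\rfloor$ blocks of that arc with the highest total score.
> 4. Maintain these blocks at all times in $w$, regardless of later observations.

**Theorem 1.** *The function $\Phi$ is finite, continuous and nondecreasing on $[0,\infty]$. Under Assumption 1,*

$$\mathbf E\,\Big|\frac{S^*(x_1)}A-\Phi(\beta)\Big|\to0.$$

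*If $0<\beta<\infty$, then for each $\varepsilon>0$ there are $T$ and $h$ for which Algorithm 1 satisfies $\liminf\bar S^\pi/A\ge\Phi(\beta)-\varepsilon$.*

For fixed $T$ and $h$, the scores are table lookups and the policy needs $O(K)$ operations per inspection. The tables and the programme may be exponentially large in $T$, but do not grow with $K$.

The formula has a simple explanation. A block of length $\ell$ has average score $b$ with probability about $e^{-\ell I(b)}$, where $I$ is a large-deviation rate. Enough such blocks exist to occupy the crew when $\ell I(b)<L$. The longest usable blocks therefore earn $b-\rho\,\omega(w)I(b)/L$ per component, and the maximum of this expression over $b$ is $g_w$. The main work in the proof is to show that overlapping schedules and later revisions add only $o(A)$.

We next ask how much information a good policy needs. A policy is *$r$-local* if $a_t^k$ is determined by $k$, $t$, the seed, and the state histories within distance $r$ of $k$. Time-based schedules and componentwise control limits are examples. Since a local policy cannot count the components selected elsewhere, we require of it only that $\mathbf E|a_t|\le A$ for each $t$.

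**Theorem 2.** *Under Assumption 1:*

*(i) If $r=o(\rho)$, every sequence of $r$-local policies has $\limsup\bar S^\pi/A\le\Phi(0)$. Time-based policies attain $\Phi(0)$ to any accuracy.*

*(ii) If $0<\beta<\infty$, then $r$-local policies with $r=O(\rho)$ attain $\Phi(\beta)$ to any fixed accuracy.*

Inspections are therefore worth $A[\Phi(\beta)-\Phi(0)]+o(A)$. This is negligible when $\rho\gg\ln(K/A)$, whatever the degradation mechanism.

## 5. Structure of the optimal groups

### 5.1. General systems

The limit also determines how many setups are made.

**Corollary 1.** *The function $\Phi$ is differentiable at all but countably many $\beta\in(0,\infty)$. At each such $\beta$, every asymptotically optimal sequence of policies satisfies*

$$\frac LA\,\mathbf E\sum_{t\ge1}\gamma^{t-1}D(a_t)\to\beta^2\Phi'(\beta).$$

### 5.2. Monotone systems

Schedules with several visits are needed in (1) when, for example, a repair takes effect only after two visits. They can be dropped under the following conditions.

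**Assumption 2.** The states are $1,\dots,N$, with $N$ as good as new. Maintenance resets a component to $N$, and action 0 leaves $z^k=x^k$. The law $P_D(\cdot\mid z)$ is stochastically nondecreasing in $z$. Both $c(x,0)$ and $c(x,0)-c(x,1)$ are nonincreasing in $x$.

Let $v^k(z)$ be the expected future cost of component $k$, discounted to the present inspection, if the post-action state is $z$ and no further maintenance occurs. With $\mathbf N$ denoting the all-new state, the benefit of replacement is

$$b^k(x)=c(x^k,0)-c(x^k,1)+v^k(x)-v^k(\mathbf N).$$

For $f:\mathcal X\to[0,1]$, define

$$\Psi_t^f(\theta,\eta)=\lim_{\ell\to\infty}\frac1\ell\ln\mathbf E\exp\sum_{k=1}^\ell\big[\theta b^k(X_t)+\eta f(X_t^k)\big].$$

Put $\psi_t(\theta)=\Psi_t^f(\theta,0)$ and

$$\mu_t=\mathbf E\,b^0(X_t),\qquad \sigma_t^2=\sum_{k\in\mathbb Z}\operatorname{Cov}\big(b^0(X_t),b^k(X_t)\big),\qquad I_t=\beta\psi_t'(\beta)-\psi_t(\beta).$$

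None of these quantities involves an optimization.

**Theorem 3.** *Under Assumptions 1 and 2, with $0<\beta<\infty$,*

$$\Phi(\beta)=\frac1\beta\sum_{t\ge1}\gamma^{t-1}\max\{\psi_t(\beta),0\}.\tag{2}$$

*For every asymptotically optimal sequence of policies and every fixed $t$:*

*(i) If $\psi_t(\beta)<0$, then $\mathbf E|a_t|=o(A)$.*

*(ii) If $\psi_t(\beta)>0$ and $\sigma_t>0$, then $I_t>0$ and*

$$\mathbf E|a_t|\sim A,\qquad \mathbf E D(a_t)\sim\frac{A\,I_t}{\ln(K/A)},\qquad \frac1A\,\mathbf E\sum_{k\in a_t}f(x_t^k)\to\partial_\eta\Psi_t^f(\beta,0).$$

In case (ii), the mean length $\mathbf E|a_t|/\mathbf ED(a_t)$ is asymptotic to $L/I_t$. Suppose also that $\mu_t>0$, and let $\beta$ become small after taking the limit. Then $I_t=\sigma_t^2\beta^2/2+O(\beta^3)$, so that, up to a factor $1+O(\beta)$,

$$\mathbf ED(a_t)\approx\frac{\sigma_t^2\,A\ln(K/A)}{2\rho^2}.\tag{3}$$

Each dependence contributes one factor. Stochastic dependence enters through the covariances in $\sigma_t^2$, resource dependence through $A\ln(K/A)$, and economic dependence through $\rho^{-2}$.

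For independent components ($\kappa=0$), let $p_t$ be the law of $X_t^0$. Then $\Psi_t^f(\theta,\eta)=\ln\sum_xp_t(x)e^{\theta b(x)+\eta f(x)}$, and the maintained components have limiting state distribution

$$q_t(x)=p_t(x)\,e^{\beta b(x)-\psi_t(\beta)}.$$

The rate $I_t$ is the relative entropy of $q_t$ with respect to $p_t$. Every state in the support of $p_t$, including the new state, receives a positive share of the crew.

## 6. Numerical illustration

Consider independent components with states 1 (worn) and 2 (new), all initially new. A new component wears with probability 0.2 per period and then stays worn. Take $\gamma=0.8$, $c(1,0)=9/16$, $c(2,0)=0$ and $c(x,1)=c(x,0)+0.1$. Then $b(1)=0.9$, $b(2)=-0.1$ and

$$\psi_2(\beta)=-0.1\beta+\ln(0.8+0.2e^\beta).$$

**Table 1.** Limits given by Theorem 3 at the second inspection.

| $\beta$ | 0.25 | 0.5 | 1 | 2 | 4 |
|---|---|---|---|---|---|
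| Net saving per unit of crew | 0.121 | 0.144 | 0.195 | 0.312 | 0.515 |
| Worn share of maintained components | 0.243 | 0.292 | 0.405 | 0.649 | 0.932 |
| Number of sets, in units of $A/L$ | 0.0055 | 0.0239 | 0.109 | 0.474 | 1.27 |
| Mean length, in units of $L$ | 182 | 41.8 | 9.16 | 2.11 | 0.79 |

The corresponding time-based saving is 0.100. At $\beta=1$, inspection almost doubles it, although about 60% of the maintained components are new. Doubling $\rho$ from $2L$ to $4L$ divides the number of sets by about 4.4, close to the factor 4 in (3).

## 7. Concluding remarks

With a small crew and expensive setups, the group maintenance FMDP reduces to the programme (1). The system size, crew size and setup cost enter it only through $\ln(K/A)/\rho$. The same programme gives the value of inspections and the structure of the optimal groups.

The results are asymptotic, and we prove no convergence rate. They should not be read as a numerical fit to the experiment of Xu et al. (2024), where $K=30$ and $A=5$. We also assume a known model and statistically homogeneous components. Bounded $K/A$, arbitrary arrangements of component types, and online learning of the scores remain open.

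## Appendix A. Proof of Theorem 1

For use in Appendix C, we allow local costs $c_t\in[-1,2]$ and setup costs $\alpha_t\rho$ with $\alpha_t\in[1/2,2]$. We then set $\omega(w)=\sum_{t\in w}\alpha_t\gamma^{t-1}$.

Realize the transitions by independent random maps,

$$z_t^k=U_t^k(x_t^k,a_t^k),\qquad x_{t+1}^k=\tilde U_t^k(z_t^{k-\kappa},\dots,z_t^{k+\kappa}).$$

The *columns* $\xi^k=(x_1^k,(U_t^k,\tilde U_t^k)_{t\ge1})$ are i.i.d., and all policies and schedules use the same columns. Let $\mathcal F_t$ be generated by the seed, $x_1$ and the maps before time $t$. Then $a_t$ is $\mathcal F_t$-measurable and $B_w^k=\mathbf E[Y_w^k\mid\mathcal F_{\tau(w)}]$.

A sequence $Z$ has *range* $R$ if $Z^k$ is a fixed function of $\xi^{k-R},\dots,\xi^{k+R}$.

**Lemma 1.** *Let $Z,Z_1,\dots,Z_m$ have range $R$ and absolute value at most $C_0$. Put $G_\ell(\theta)=\theta^{-1}\ln\mathbf E\exp(\theta\sum_{k=1}^\ell Z^k)$, extended continuously to $[0,\infty]$. Then $\mathcal E_\theta[Z]$ exists, is continuous and nondecreasing on $[0,\infty]$, and satisfies*

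$$|G_\ell(\theta)-\ell\,\mathcal E_\theta[Z]|\le4RC_0.\tag{A.1}$$

*For disjoint intervals $Q_1,\dots,Q_m\subset\mathbb Z$ and $0<\theta<\infty$,*

$$\frac1\theta\ln\mathbf E\exp\Big(\theta\sum_j\sum_{k\in Q_j}Z_j^k\Big)\le\sum_j\big(|Q_j|\,\mathcal E_\theta[Z_j]+8RC_0\big).\tag{A.2}$$

**Proof.** Delete the last $2R$ terms of a sum over an interval, or all terms if there are fewer. This changes the sum by at most $2RC_0$ and makes it independent of all terms to the right of the interval. Deleting, factorizing and restoring the terms gives $|G_{\ell+\ell'}-G_\ell-G_{\ell'}|\le4RC_0$. Fekete's lemma, applied to $G_\ell\pm4RC_0$, yields (A.1). The convergence of $G_\ell/\ell$ is uniform in $\theta$, so continuity and monotonicity pass to the limit. Applying the same deletion to every $Q_j$, followed by (A.1), gives (A.2). □

Each $G_\ell/\ell$ is 1-Lipschitz in $Z$ for the supremum norm. Existence, continuity and monotonicity therefore extend to uniform limits of finite-range sequences, such as $B_w$.

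Let $S_T^\pi$ count only costs up to time $T$. Let $\Phi_T$ be (1) with scores truncated at $T$ and schedules $w\subseteq[T]=\{1,\dots,T\}$. Put

$$\delta_T=3\sum_{t>T}\gamma^{t-1}t(2\kappa t+1),$$

which tends to zero as $T\to\infty$.

**Lemma 2.** *Every policy has $S^\pi\le S_T^\pi+A\delta_T$. A policy that is idle after $T$ has $S^\pi\ge S_T^\pi-A\delta_T$. The averaged versions hold if only $\mathbf E|a_t|\le A$. Moreover, $|\Phi-\Phi_T|\le\delta_T$ on $[0,\infty]$.*

**Proof.** At time $t$, at most $(2\kappa t+1)\sum_{s\le t}|a_s|$ components have a different local cost than without maintenance. This proves the claims about policies.

For feasible $y$ we have $\sum_{w:\tau(w)\le t}y_w\le t$. Truncating the scores therefore changes the objective by at most $3\sum_{t>T}t\gamma^{t-1}\le\delta_T$, which gives $\Phi\ge\Phi_T-\delta_T$. Conversely, after truncating, replace each $w$ by $w\cap[T]$ and discard it if empty. This preserves feasibility and the truncated score, and cannot decrease $\beta/\omega(w)$. Hence $\Phi\le\Phi_T+\delta_T$. □

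Each $\Phi_T$ is a maximum over a fixed polytope with continuous nondecreasing coefficients. Lemma 2 thus proves the first sentence of Theorem 1.

Now fix $T$ and let $Y_w,B_w,g_w$ denote the truncated quantities, with $Y_\emptyset=B_\emptyset=0$. The sequences have range $R=\kappa T$ and are bounded by $C_0=3/(1-\gamma)$. On the circle we define them by the same functions of the columns. Below, $C$ denotes constants that depend only on the local model, $T$ and $\beta$.

For a realized trajectory, put

$$W^k=\{t\le T:k\in a_t\},\qquad J_w=\{k:W^k=w\},\qquad \mathcal D=\sum_{t\le T}\alpha_t\gamma^{t-1}D(a_t).$$

Let $M$ be the number of *breaks*, meaning indices $k$ with $W^k\ne W^{k+1}$. Then $M\le2\sum_{t\le T}D(a_t)\le C\mathcal D$.

**Lemma 3.** *The realized saving up to time $T$ differs from $\sum_kY^k_{W^k}-\rho\mathcal D$ by at most $CM$.*

**Proof.** If $W$ is constant on $[k-R,k+R]$, component $k$ incurs exactly the costs it would incur if all components followed $W^k$. At most $2RM$ components fail this condition. □

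**Proof of Theorem 1.** Steps 1–3 treat $0<\beta<\infty$.

***Step 1. Later observations add little.*** Fix a policy, a schedule $w$ and an integer $h$. Given $\mathcal F_{\tau(w)}$, the variables $Z^k=Y_w^k-B_w^k$ are bounded and centred, and are independent at distances above $2R$.

Cut the circle into cells of length $h$ and one shorter remainder. A cell that meets $J_w$ without being contained in it contains a break. Since $J_w\subseteq a_{\tau(w)}$,

$$\sum_{k\in J_w}Z^k\le\sum_{\text{cells }Q\subseteq a_{\tau(w)}}\Big|\sum_{k\in Q}Z^k\Big|+Ch(M+1).$$

The family of cells on the right is $\mathcal F_{\tau(w)}$-measurable and has at most $A/h$ members. By the variance bound, each contributes at most $C\sqrt h$ in conditional expectation. Summing over $w$ and using Lemma 3 gives

$$\bar S_T^\pi\le\mathbf E\sum_kB^k_{W^k}+\frac{CA}{\sqrt h}+Ch+(Ch-\rho)\,\mathbf E\mathcal D.\tag{A.3}$$

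***Step 2. Sharing setups adds little.*** A *pattern* $p$ consists of consecutive nonempty arcs $Q_1,\dots,Q_m$ of total length at most $TA$, labelled by schedules $w_1,\dots,w_m\subseteq[T]$. Put

$$\theta(p)=\frac{\beta}{\omega(w_1\cup\dots\cup w_m)}\ \ge\ \theta_0:=\frac\beta{\omega([T])}.$$

For $\varepsilon>0$ and $u\ge8RC_0$, define

$$\Delta(p)=\sum_{j=1}^m\sum_{k\in Q_j}\big(B_{w_j}^k-g_{w_j}-\varepsilon\big)-\frac L{\theta(p)}-um.$$

This variable does not depend on the policy. Since $\theta(p)\le\beta/\omega(w_j)$, we have $\mathcal E_{\theta(p)}[B_{w_j}]\le g_{w_j}$. Also $TA+2R<K$ eventually, so (A.2) applies on the circle. With $x^+\le e^{\theta x}/\theta$, it gives

$$\mathbf E\,\Delta(p)^+\le\frac{e^{-L}}{\theta_0}\prod_{j=1}^m e^{-\theta_0(u-8RC_0+\varepsilon|Q_j|)}.$$

Sum over the $K$ starting points, the labels and the lengths. Since $Ke^{-L}=A$,

$$\sum_p\mathbf E\,\Delta(p)^+\le\frac A{\theta_0}\sum_{m\ge1}\Big(\frac{2^Te^{-\theta_0(u-8RC_0)}}{\theta_0\varepsilon}\Big)^m\le\varepsilon A,\tag{A.4}$$

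provided that $u$ is a sufficiently large constant.

Now split each maximal arc of $\bigcup_{t\le T}a_t$ at its breaks. This yields distinct patterns with at most $M$ pieces in total. Each such pattern contains a detached set of $a_t$ for every $t\in w_1\cup\dots\cup w_m$. Their terms $L/\theta(p)$ therefore sum to at most $(L/\beta)\mathcal D$. The vector $y_w=|J_w|/A$ is feasible for $\Phi_T$, so

$$\sum_kB_{W^k}^k\le A\Phi_T(\beta)+\varepsilon TA+\frac L\beta\mathcal D+uM+\sum_p\Delta(p)^+.\tag{A.5}$$

Combining (A.3)–(A.5),

$$\bar S_T^\pi\le A\Big[\Phi_T(\beta)+(T+1)\varepsilon+\frac C{\sqrt h}\Big]+Ch+\Big[\frac L\beta-\rho+C(h+u)\Big]\mathbf E\mathcal D.$$

As $\Phi_T\ge0$, it suffices to consider policies with $\bar S_T^\pi\ge0$. Their saving in local costs is at most $CA$, so $\rho\,\mathbf E\mathcal D\le CA$. The last bracket is $o(\rho)$, and hence the last term is $o(A)$, uniformly in the policy. Take the limit and then let $h\to\infty$ and $\varepsilon\to0$. This gives

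$$\limsup\ \sup_\pi\bar S_T^\pi/A\le\Phi_T(\beta).\tag{A.6}$$

***Step 3. The block policy.*** Let $y$ be optimal for $\Phi_T$, and fix $h>2R$. For a schedule $w$, put $\theta=\beta/\omega(w)$. In consecutive cells of length $h$, let $Z_i$ be the sum of $B_w^k$ over the first $h-2R$ components of cell $i$. The $Z_i$ are bounded and i.i.d. Set

$$\Lambda(s)=\ln\mathbf Ee^{sZ_1},\qquad \bar z=\Lambda'(\theta),\qquad I=\theta\bar z-\Lambda(\theta)\ge0.$$

Cramér's theorem (Dembo & Zeitouni, 1998, Theorem 2.2.3) gives, for all large $n$,

$$\Pr\Big(\sum_{i\le n}Z_i\ge n(\bar z-1)\Big)\ge e^{-n(I+1)}.$$

Choose

$$n=\lfloor L/(I+2)\rfloor,\qquad \ell_w=nh.\tag{A.7}$$

Call a block of length $\ell_w$ *good* if its total score is at least $n(\bar z-1-2RC_0)$. This has probability at least $e^nA/K$.

The discounted setup cost of a block is $\rho\,\omega(w)=n[(I+2)/\theta+o(1)]$. By (A.1), $\Lambda(\theta)/\theta\ge hg_w-C$. The score of a good block, net of setups, is therefore eventually at least

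$$n\big[\Lambda(\theta)/\theta-C\big]\ge\ell_w\,(g_w-C/h).\tag{A.8}$$

Separate all blocks by gaps of $2R+1$ components. Their scores are then independent. They are also observable at time $\tau(w)$, because a truncated score depends only on states within distance $R$, which earlier maintenance on other arcs has not affected.

The number of good blocks on the arc of $w$ is binomial, with mean eventually at least $2^{-T-2}e^nA/\ell_w$. Both $n$ and $A/\ell_w$ tend to infinity. By Chebyshev's inequality, all selected blocks are good with probability tending to one. On the complementary event, the total net score is still at least $-O(A)$.

The policy respects the crew limit and has $M=o(A)$. Each $J_w$ is $\mathcal F_{\tau(w)}$-measurable, so the sums of $Y_w$ and $B_w$ over $J_w$ have the same expectation given $x_1$. Lemma 3 and (A.8) yield

$$\limsup\ \mathbf E\big(\Phi_T(\beta)-S_T^\pi(x_1)/A\big)^+\le C/h.\tag{A.9}$$

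***Step 4. The endpoints.*** The saving of a fixed policy is nonincreasing in $\rho$. If $\beta=0$, compare with the smaller setup cost $L/\beta'$ and let $\beta'\to0$ to obtain (A.6). If $\beta=\infty$, use the block policy for the larger setup cost $L/\beta'$. Taking $\beta'$ and then $h$ large makes the left side of (A.9) arbitrarily small.

For the upper bound at $\beta=\infty$, (A.1) bounds the score of each realized piece $Q$ by $|Q|g_w+4RC_0$ almost surely. Thus $\sum_kB^k_{W^k}\le A\Phi_T(\infty)+CM$. Step 1 did not use the value of $\beta$, so (A.3) gives (A.6).

For the lower bound at $\beta=0$, assign one fixed block of $\lfloor y_wA\rfloor$ components to each $w$, keeping the blocks separated. This policy is time-based, has $M=O(1)$, and pays $O(\rho)=o(A)$ for setups. The sum of $Y_w$ over its block has mean $y_wAg_w+O(1)$ and variance $O(A)$. Hence the left side of (A.9) is zero.

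***Step 5. Conclusion.*** Put $s=S^*(x_1)/A$. Apply Lemma 2 to the preceding bounds, letting $h\to\infty$ before $T\to\infty$. We obtain $\limsup\mathbf Es\le\Phi(\beta)$ and $\mathbf E(\Phi(\beta)-s)^+\to0$. The identity

$$\mathbf E|s-\Phi|=\mathbf E(s-\Phi)+2\,\mathbf E(\Phi-s)^+$$

proves the convergence. The claim about Algorithm 1 follows from (A.9) and Lemma 2. □

## Appendix B. Proof of Theorem 2

**Proof.** (i) Fix $T$. By induction on time, under an $r$-local policy $W^k$ depends only on the seed and the columns within distance $T(r+\kappa)$ of $k$. Put $j=R+T(r+\kappa)+1=o(\rho)$. For large $K$, the variable $W^{k+j}$ is independent of $(Y_w^k)_w$. Therefore

$$\mathbf E\sum_kY^k_{W^{k+j}}=\sum_w\mathbf E[Y_w^0]\,\mathbf E|J_w|\le A\Phi_T(0),$$

because $y_w=\mathbf E|J_w|/A$ is feasible. At most $jM$ indices have $W^k\ne W^{k+j}$. Lemma 3 gives, eventually,

$$\bar S_T^\pi\le A\Phi_T(0)+(Cj-\rho)\,\mathbf E\mathcal D\le A\Phi_T(0).$$

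Lemma 2 completes the bound. The time-based policy of Step 4 attains $\Phi_T(0)$ whenever $\rho=o(A)$.

(ii) In Step 3, replace ranking by random thinning. Select each good block independently, with the probability that makes the expected number selected equal to $\lfloor y_wA/\ell_w\rfloor$. This probability is eventually at most one. The policy has $\mathbf E|a_t|\le A$, $\mathbf EM=o(A)$, and radius at most $\max_w\ell_w+R=O(\rho)$. Lemma 3 and (A.8) give $\liminf\bar S_T^\pi/A\ge\Phi_T(\beta)-C/h$. Now apply Lemma 2. □

## Appendix C. Proofs of Corollary 1 and Theorem 3

**Proof of Corollary 1.** The optimal mean saving at setup cost $\alpha\rho$ is a supremum of affine functions of $\alpha$. Its normalized limit $\Phi(\beta/\alpha)$ is therefore convex in $\alpha$, and differentiable outside a countable set.

Let $d$ be a limit point of $(\rho/A)\,\mathbf E\sum_t\gamma^{t-1}D(a_t)$. Using the same policies at setup cost $\alpha\rho$ gives

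$$\Phi(\beta/\alpha)\ge\Phi(\beta)-(\alpha-1)d.$$

Taking $\alpha<1$ shows that $d$ is finite. Letting $\alpha\to1$ from both sides gives $d=\beta\Phi'(\beta)$. Multiply by $L/\rho\to\beta$. □

For Theorem 3 we use a standard fact about pressure on a full shift (Parry & Pollicott, 1990, Chapters 3–4). Let $\varphi_1,\varphi_2$ be Hölder functions of a finite-valued i.i.d. sequence, with shifts $\varphi_i^k$. Then

$$\lim_{\ell\to\infty}\frac1\ell\ln\mathbf E\exp\sum_{k=1}^\ell(\theta\varphi_1^k+\eta\varphi_2^k)$$

is real-analytic in $(\theta,\eta)$. Its first two $\theta$-derivatives at the origin are $\mathbf E\varphi_1^0$ and $\sum_k\operatorname{Cov}(\varphi_1^0,\varphi_1^k)$.

**Proof of Theorem 3.** The state $X_t$ is a finite-range function of finite-valued i.i.d. variables. If $x$ and $x'$ agree within distance $\kappa n$ of 0, then $|b^0(x)-b^0(x')|\le\gamma^{n+1}/(1-\gamma)$. The quoted fact therefore applies. In particular, $\psi_t$ is convex and analytic, with $\psi_t(0)=0$, $\psi_t'(0)=\mu_t$ and $\psi_t''(0)=\sigma_t^2$.

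Write $e_t=\psi_t(\beta)/\beta$, so that $e_t\ge\mu_t$. If $\sigma_t>0$, then $e_t>\mu_t$ and $I_t=\int_0^\beta s\,\psi_t''(s)\,ds>0$.

***Step 1. Solving the programme.*** Under Assumption 2, the maps $\tilde U_t^k$ can be chosen nondecreasing by quantile coupling. Then $X_t^w\ge X_t$ and $b^k$ is nonincreasing. Hence $\mathbf E\,b^0(X_t^w)\le\mu_t$.

Build $w$ by adding its visits in chronological order. Given $\mathcal F_t$, adding the visit at time $t$ saves $\gamma^{t-1}b^k(X_t^w)$ in expectation. The first visit, at $\tau=\tau(w)$, resets every component, so all later states are independent of $\mathcal F_\tau$. Thus

$$B_w^k=\gamma^{\tau-1}b^k(X_\tau)+\sum_{t\in w\setminus\{\tau\}}\gamma^{t-1}\,\mathbf E\,b^0(X_t^w).$$

For constants $\lambda>0$ and $m$, we have $\mathcal E_\theta[\lambda Z+m]=\lambda\mathcal E_{\lambda\theta}[Z]+m$. Since $\gamma^{\tau-1}\le\omega(w)$,

$$g_w\le\gamma^{\tau-1}e_\tau+\sum_{t\in w\setminus\{\tau\}}\gamma^{t-1}\mu_t\le\sum_{t\in w}\gamma^{t-1}e_t^+.\tag{C.1}$$

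The constraints of (1) now give $\Phi\le\sum_t\gamma^{t-1}e_t^+$. Single visits have $g_{\{t\}}=\gamma^{t-1}e_t$, which gives the reverse inequality and proves (2).

***Step 2. Perturbing one inspection.*** Fix $t$ as in (i) or (ii). In both cases $\mu_t<e_t^+$. At time $t$ only, change the setup cost to $\alpha\rho$ and the maintenance cost to $c(x,1)-\varepsilon f(x)$.

The benefit at time $t$ becomes $b^k(x)+\varepsilon f(x^k)$, and the benefits at other times are unchanged. In (C.1), $e_t$ is therefore replaced by

$$H(\alpha,\varepsilon)=\frac\alpha\beta\,\Psi_t^f\Big(\frac\beta\alpha,\frac{\beta\varepsilon}\alpha\Big),$$

and $\mu_t$ by at most $\mu_t+|\varepsilon|$. Near $(\alpha,\varepsilon)=(1,0)$ we still have $\mu_t+|\varepsilon|\le H^+$. The argument of Step 1 shows that the perturbed programme has value $\Phi(\beta)+\gamma^{t-1}(H^+-e_t^+)$.

Along the given policies, let $(d,q)$ be a limit point of

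$$\Big(\frac\rho A\,\mathbf ED(a_t),\ \frac1A\,\mathbf E\sum_{k\in a_t}f(x_t^k)\Big).$$

These policies remain feasible in the perturbed model. Theorem 1, in the form proved in Appendix A, gives

$$-(\alpha-1)d+\varepsilon q\le H(\alpha,\varepsilon)^+-H(1,0)^+$$

for all $(\alpha,\varepsilon)$ near $(1,0)$. In particular, $d$ is finite.

In case (i), the right side vanishes, so $q=0$. Taking $f\equiv1$ proves the claim. In case (ii), the right side is differentiable at $(1,0)$, so

$$d=\psi_t'(\beta)-\frac{\psi_t(\beta)}\beta=\frac{I_t}\beta,\qquad q=\partial_\eta\Psi_t^f(\beta,0).$$

For $f\equiv1$, we have $\Psi_t^f(\theta,\eta)=\psi_t(\theta)+\eta$, and hence $\mathbf E|a_t|\sim A$. Finally, $L/\rho\to\beta$ gives $\mathbf ED(a_t)\sim AI_t/L$. □
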